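\documentclass[peerreview,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\EX}{\mathbf{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ot}{\otimes}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\RC}{\mathcal{R}}
\newcommand{\tp}{\mathsf{T}}

\title{Unital Qubit Queue-channels: An Elementary Proof of the Capacity Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a unital qubit queue-channel, each qubit undergoes unital noise determined by its waiting time in a stable ergodic queue, and the receiver knows these times. Siddhu, Chatterjee, Jagannathan, Mandayam and Tayur found the classical capacity, and showed that product encoding and product decoding achieve it, when the encoder also knows the waiting times or when one input state is optimal for all of them. Their proof rests on King's additivity theorem and on earlier coding theorems for queue-channels. We give a short proof that assumes none of these results. The main step is a new derivation of King's bound on output $p$-norms in the range $1<p\le2$, which is all that capacity requires. One $3\times3$ singular value decomposition replaces the case-by-case decomposition into phase-damping channels, and one differentiation replaces Epstein's concavity theorem. The only matrix inequalities quoted are H\"older's inequality and the operator monotonicity of fractional powers. The argument also gives the strong converse.
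\end{abstract}

\section{Introduction}
\label{sec:intro}

A qubit stored at a node of a quantum network is exposed to noise for as long as it stays there. Queue-channels describe this effect: the $i$th qubit passes through a channel $\Phi_{W_i}$ selected by its waiting time $W_i$~\cite{MJC20}. Suppose that qubits arrive at rate $\lambda$, that the waiting times are ergodic with stationary law $\pi$ and are known to the receiver, and that every $\Phi_w$ is a unital qubit channel. Siddhu \emph{et al.}~\cite{SCJMT21} showed that the classical capacity is at most
\begin{equation}
C:=\lambda\,\EX_\pi\big[1-h(M_{\Phi_W})\big]
\label{eq:C}
\end{equation}
bits per unit time, where $h$ is the binary entropy and $M_\Phi$ is the largest eigenvalue of any output state of $\Phi$. They also showed that product states and single-qubit measurements achieve $C$, provided that the encoder knows the waiting times or that one input state attains $M_{\Phi_w}$ for all $w$. We call these statements together the \emph{capacity theorem}.

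Achievability is the easy half, since the product strategy turns each channel use into a binary symmetric channel. The difficulty is to show that entangled codewords cannot do better. In~\cite{SCJMT21} this is inherited from King's additivity theorem~\cite{King02}. We ask how little is needed to prove the whole capacity theorem, this step included.

\subsection{Related Work}
\label{sec:related}

The proof in~\cite{SCJMT21} draws on three outside results. One is King's theorem. The other two come from~\cite{MJC20}: a coding theorem for binary symmetric queue-channels, and an upper-bound for additive queue-channels based on the information-spectrum formula of Hayashi and Nagaoka~\cite{HN03}.

King's proof~\cite{King02} is the closest to ours, and has two parts. The first writes a unital qubit channel as a mixture of rotated phase-damping channels whose axes are orthogonal to a prescribed Bloch vector~\cite[Lemma~4]{King02}. It brings the channel to normal form, lists the corners of a cross-section of the tetrahedron of channels in two parameter regimes, and decomposes the depolarizing and two-Pauli corners separately. The second part bounds the output $p$-norm of a phase-damping channel by means of Epstein's concavity theorem~\cite[Theorem~2]{King02}. The Lieb--Thirring inequality can be used instead~\cite{King03}. An entropic version follows from monotonicity of relative entropy, as in the work of Amosov and Mancini on depolarizing and related channels~\cite{Amosov04,AM08}. Song \emph{et al.}~\cite{SWTF26} recently obtained finer capacity asymptotics from block determinants; for unital qubit channels they again invoke King's decomposition.

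Additivity is now known for much larger classes. Wu~\cite{Wu26}, following a formal proof by Kitamura cited there, treats all qubit channels through a block entropy inequality based on matrix maximum principles and trace-function concavity. Adesso and Fang~\cite{AF26} treat all channels with a qubit output, and Zhen and Wang~\cite{ZW26} all channels with a qubit input, by long variational arguments. For i.i.d.\ unital qubit channels, K\"onig and Wehner~\cite{KW09} deduced the strong converse from King's theorem.

\subsection{Our Contributions}

We keep King's outline, in which each channel is compared with phase-damping along an axis whose two outcomes are equally likely. Our contribution is a short elementary proof of each of its two parts.

For the first part, we do not decompose the channel. We linearize the output norm, which gives a real $3\times3$ matrix, and read a single suitable phase-damping channel off the singular value decomposition of that matrix (Lemma~\ref{lem:reduce}). The comparison is one linear inequality. It needs no normal form of the channel, no extreme points and no cases.

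For the second part, we differentiate in the damping parameter (Lemma~\ref{lem:damp}). The sign of the derivative follows from operator monotonicity of $x^{p-1}$, so Epstein's theorem, the Lieb--Thirring inequality and monotonicity of relative entropy are all avoided. This step covers $1<p\le2$, whereas King's bound holds for all $p\ge1$. Only $p$ near $1$ matters for capacity.

The remaining steps use known ideas, and we prove them in full. A norm bound gives a strong converse as in~\cite{KW09}, which removes the need for the information-spectrum formula and for Holevo's bound. Achievability combines the strategy of~\cite{SCJMT21} with Shannon's random coding argument.

Sec.~\ref{sec:prelim} lists the facts we use. Sec.~\ref{sec:queue} describes the model, proves the upper-bound (Theorem~\ref{thm:upper}), and proves achievability in the two settings above (Theorems~\ref{thm:known} and~\ref{thm:unknown}). Sec.~\ref{sec:conclusion} concludes.

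\section{Preliminaries}
\label{sec:prelim}

\subsection{Facts from Matrix Analysis}

Hilbert spaces are finite dimensional and logarithms are to base two. For $X\ge0$ we write $\|X\|_p=(\Tr X^p)^{1/p}$. A norm without subscript is the operator norm. We use three textbook facts~\cite{Bhatia97}.
\begin{itemize}
\item \emph{H\"older's inequality.} If $X,Y\ge0$, $p>1$ and $1/p+1/q=1$, then $\Tr XY\le\|X\|_p\|Y\|_q$.
\item \emph{Operator monotonicity.} If $0\le X\le Y$ and $0<\alpha\le1$, then $X^\alpha\le Y^\alpha$.
\item \emph{Singular value decomposition.} Every real $3\times3$ matrix equals $U\diag(g_1,g_2,g_3)V^\tp$ with $U,V\in SO(3)$ and $g_1\ge g_2\ge|g_3|$. This is the usual decomposition with the signs of $\det U$ and $\det V$ absorbed into $g_3$.
\end{itemize}

\subsection{Unital Qubit Channels}

A unital qubit channel is a completely positive, trace preserving map $\Phi$ on $2\times2$ matrices with $\Phi(I)=I$. We recall its Bloch description (see~\cite{KR01}). Let $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ be the Pauli matrices. Qubit states have the form $(I+v\cdot\sigma)/2$ with $v\in\mathbb R^3$, $|v|\le1$, and have eigenvalues $(1\pm|v|)/2$. The \emph{Bloch matrix} of $\Phi$ is the real matrix $L$ defined by $\Phi(v\cdot\sigma)=(Lv)\cdot\sigma$. Thus
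\begin{equation}
M_\Phi:=\max_\rho\|\Phi(\rho)\|=\frac{1+s}{2},\qquad s:=\|L\|\le1,
\label{eq:M}
\end{equation}
where $\rho$ ranges over states. Let $\RC_\Phi$ be the set of maximizers.

Every output has entropy between $h(M_\Phi)$ and $1$. For $\rho\in\RC_\Phi$, the outputs of $\rho$ and $I-\rho$ have entropy $h(M_\Phi)$ and average to $I/2$. Hence the single-use Holevo information, the largest gap between the entropy of an average output and the average output entropy, is $\chi(\Phi)=1-h(M_\Phi)$. In particular, $C=\lambda\EX_\pi\chi(\Phi_W)$.

Bloch matrices multiply under composition, and those of unitary conjugations are exactly the elements of $SO(3)$. For a unit vector $u$, the \emph{phase-damping channel}
\begin{equation}
X\mapsto\tfrac{1+s}{2}X+\tfrac{1-s}{2}(u\cdot\sigma)X(u\cdot\sigma)
\quad\text{has Bloch matrix}\quad sI+(1-s)uu^\tp .
\label{eq:pd}
\end{equation}

Finally, the Bloch matrix of every unital qubit channel satisfies
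\begin{equation}
L_{11}+L_{22}-L_{33}\le1,
\label{eq:cp}
\end{equation}
which is one of the tetrahedron conditions~\cite{FA99,KR01}. Indeed, the linear map $X\mapsto AXA^\dagger$ has trace $|\Tr A|^2$, so by the Kraus representation every completely positive map on $2\times2$ matrices has nonnegative trace. Computed in the basis $I,\sigma_1,\sigma_2,\sigma_3$, the trace of $X\mapsto\sigma_3\Phi(X)\sigma_3$ is $1-L_{11}-L_{22}+L_{33}$.

\section{Unital Qubit Queue-channels}
\label{sec:queue}

We use the model of~\cite{SCJMT21}. The inter-arrival times $A_i$ and service times $S_i$ form two independent i.i.d.\ sequences, with means $1/\lambda$ and $1/\mu$, where $\lambda<\mu$. The waiting times obey $W_1=S_1$ and $W_{i+1}=\max(W_i-A_i,0)+S_{i+1}$. As in~\cite{SCJMT21}, they are taken to be ergodic with stationary law $\pi$. We need only that $W_n$ converges in law to $\pi$, and that for every bounded measurable $\varphi$,
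\begin{equation}
\frac1n\sum_{i=1}^n\varphi(W_i)\longrightarrow\EX_\pi\varphi(W)\quad\text{in probability}.
\label{eq:erg}
\end{equation}

The noise is a measurable family $\{\Phi_w\}_{w\ge0}$ of unital qubit channels. Given $W^n=(W_1,\dots,W_n)$, the first $n$ qubits pass through $\Phi_{W_1}\ot\cdots\ot\Phi_{W_n}$. The receiver always knows $W^n$. We abbreviate $M_{\Phi_w}$ to $M_w$.

\subsection{Classical Capacity per Unit Time}

An $(n,N)$ code consists of $n$-qubit states $\xi_1,\dots,\xi_N$ and a POVM $\Lambda_1,\dots,\Lambda_N$ on the output. The POVM may depend measurably on $W^n$. So may the states, if the encoder knows the waiting times. The error probability is averaged over $W^n$ and an independent uniform message.

\begin{definition}
\label{def:rate}
A sequence of $(n,\lceil2^{RT_n}\rceil)$ codes has rate $R$ if
\[
T_n\ge\EX\Big[\sum_{i=1}^{n-1}A_i+W_n\Big]=\frac{n-1}{\lambda}+\EX W_n .
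\]
The capacity is the supremum of the rates of code sequences whose error probability tends to zero.
\end{definition}

Note that $\EX W_n=o(n)$. Indeed, $W_n/n\to0$ in probability, and $W_n/n$ is bounded by the uniformly integrable averages $(S_1+\dots+S_n)/n$.

\subsection{Upper-bound on the Capacity}
\label{sec:upper}

The following is~\cite[Theorem~2]{SCJMT21}, strengthened to a strong converse.

\begin{theorem}
\label{thm:upper}
For a unital qubit queue-channel, the error probability of every code sequence of rate $R>C$ tends to one, whether or not the encoder knows the waiting times.
\end{theorem}

Put $f_p(t)=t^p+(1-t)^p$. Entangled codewords are controlled by the next lemma, whose statement is due to King~\cite{King02}.

\begin{lemma}
\label{lem:product}
Let $1<p\le2$, and let $\Phi_1,\dots,\Phi_n$ be unital qubit channels. For every $n$-qubit state $\xi$,
\[
\big\|(\Phi_1\ot\cdots\ot\Phi_n)(\xi)\big\|_p^p\le\prod_{i=1}^nf_p(M_{\Phi_i}).
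\]
\end{lemma}

We deduce the theorem and then return to the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $1<p\le2$, let $q=p/(p-1)$ and $c_p(t)=1+\frac{1}{p-1}\log f_p(t)$. Condition on $W^n$, and let $\omega_m$ be the output for message $m$. Since $0\le\Lambda_m\le I$, we have $\sum_m\Tr\Lambda_m^q\le\sum_m\Tr\Lambda_m=2^n$. H\"older's inequality for $\bigoplus_m\omega_m$ and $\bigoplus_m\Lambda_m$, with Lemma~\ref{lem:product}, bounds the conditional success probability:
\begin{equation}
\frac1N\sum_m\Tr\omega_m\Lambda_m
\le\frac1N\Big(N\prod_if_p(M_{W_i})\Big)^{1/p}2^{n/q}
=\Big(\frac{2^{\sum_ic_p(M_{W_i})}}{N}\Big)^{1/q}.
\label{eq:success}
\end{equation}

Now $0\le c_p\le1$, and $c_p(t)\to1-h(t)$ as $p\downarrow1$. By bounded convergence we can fix $p$ and $\gamma$ with $\EX_\pi c_p(M_W)<\gamma<R/\lambda$. Since $\log N\ge R(n-1)/\lambda$, the overall success probability is at most
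\[
\Pr\Big(\sum_{i=1}^nc_p(M_{W_i})>n\gamma\Big)+2^{(n\gamma-R(n-1)/\lambda)/q}.
\]
The first term tends to zero by~\eqref{eq:erg}, and the second by the choice of $\gamma$.
\end{proof}

Lemma~\ref{lem:product} follows from two statements. The first replaces a unital channel by phase-damping. The second compares partial phase-damping with a complete measurement.

\begin{lemma}
\label{lem:reduce}
Let $p>1$, let $\Phi$ be a unital qubit channel, and let $\rho$ be a state on $\mathbb C^2\ot\HC$. There is a unit vector $u\in\mathbb R^3$ such that $Z=(u\cdot\sigma)\ot I$ satisfies $\Tr\rho Z=0$ and
\[
\|(\Phi\ot\id)(\rho)\|_p\le\|M_\Phi\,\rho+(1-M_\Phi)Z\rho Z\|_p .
\]
\end{lemma}

\begin{lemma}
\label{lem:damp}
Let $1<p\le2$, let $\rho$ be a state, and let $Z$ be a Hermitian unitary on the same space. Put $\omega_t=t\rho+(1-t)Z\rho Z$. Then $\Tr(\omega_t^p)/f_p(t)$ is non-increasing on $[\frac12,1]$.
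\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
We use induction on $n$, the case $n=0$ being trivial. Let $\Omega=\Phi_2\ot\cdots\ot\Phi_n$ and $\rho=(\id\ot\Omega)(\xi)$. Take $u$ and $Z$ from Lemma~\ref{lem:reduce} for $\Phi_1$ and $\rho$, and let $|\pm\rangle$ be the unit eigenvectors of $u\cdot\sigma$. The states $\xi$ and $\rho$ have the same marginal on the first qubit. Hence $\Tr\rho Z=0$ shows that $\xi_\pm=2\langle\pm|\xi|\pm\rangle$ are states of the other $n-1$ qubits.

In the basis $|\pm\rangle$, the matrix $\omega_{1/2}=\frac12(\rho+Z\rho Z)$ is block diagonal with blocks $\frac12\Omega(\xi_\pm)$. Since $f_p(\frac12)=2^{1-p}$, Lemmas~\ref{lem:reduce} and~\ref{lem:damp} give
\[
\|(\Phi_1\ot\Omega)(\xi)\|_p^p
\le f_p(M_{\Phi_1})\,\frac{\Tr\omega_{1/2}^p}{f_p(\frac12)}
=f_p(M_{\Phi_1})\,\frac{\|\Omega(\xi_+)\|_p^p+\|\Omega(\xi_-)\|_p^p}{2}.
\]
Apply the induction hypothesis to $\xi_+$ and $\xi_-$.
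\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Let $L$ be the Bloch matrix of $\Phi$, let $s=\|L\|$, and let $\omega=(\Phi\ot\id)(\rho)$. Write $\rho=I\ot X_0+\sum_j\sigma_j\ot X_j$ with Hermitian $X_j$. For any unital qubit channel $\Psi$, with Bloch matrix $L'$,
\begin{equation}
\Tr\big[\omega^{p-1}(\Psi\ot\id)(\rho)\big]=c+\Tr G^\tp L',
\label{eq:linear}
\end{equation}
where the real numbers $c=\Tr[\omega^{p-1}(I\ot X_0)]$ and $G_{ij}=\Tr[\omega^{p-1}(\sigma_i\ot X_j)]$ do not depend on $\Psi$.

Write $G=UDV^\tp$ with $U,V\in SO(3)$, $D=\diag(g_1,g_2,g_3)$ and $g_1\ge g_2\ge|g_3|$. The matrix $K=U^\tp LV$ is the Bloch matrix of a unital qubit channel and has norm $s$. So $K_{ii}\le s$, and $K$ obeys~\eqref{eq:cp}. Since $g_1-g_2$, $g_2+g_3$ and $g_2$ are nonnegative,
\begin{align}
\Tr G^\tp L=\Tr DK
&=(g_1-g_2)K_{11}+(g_2+g_3)K_{33}+g_2(K_{11}+K_{22}-K_{33})\nonumber\\
&\le s(g_1+g_3)+g_2=s\Tr D+(1-s)g_2 .
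\label{eq:key}
\end{align}

The requirement $\Tr\rho Z=0$ is one homogeneous real linear equation in $u$, so it has a unit solution in every plane through the origin. Take a solution $u=Vv$ with $v=(v_1,v_2,0)^\tp$. Then $v^\tp Dv\ge g_2$. Let $\Psi$ be the phase-damping channel~\eqref{eq:pd}, followed by the unitary conjugation with Bloch matrix $UV^\tp$. Its Bloch matrix is $L'=UV^\tp(sI+(1-s)uu^\tp)$, and by~\eqref{eq:key},
\[
\Tr G^\tp L'=s\Tr D+(1-s)\,v^\tp Dv\ge\Tr G^\tp L .
\]
Using~\eqref{eq:linear} for $\Phi$ and $\Psi$, and then H\"older's inequality, we get
\[
\|\omega\|_p^p\le\Tr\big[\omega^{p-1}(\Psi\ot\id)(\rho)\big]
\le\|\omega\|_p^{p-1}\,\|(\Psi\ot\id)(\rho)\|_p .
\]
This proves the lemma, because $(\Psi\ot\id)(\rho)$ is unitarily equivalent to $M_\Phi\rho+(1-M_\Phi)Z\rho Z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:damp}]
Let $F(t)=\Tr\omega_t^p$. This function is continuous on $[0,1]$. It is differentiable on $(0,1)$, where the support of $\omega_t$ is constant. Fix $\frac12\le t<1$ and put
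\[
a=\Tr\rho\,\omega_t^{p-1},\qquad b=\Tr\rho\,\omega_{1-t}^{p-1}.
\]
Since $Z\omega_tZ=\omega_{1-t}$, we have
\[
F(t)=ta+(1-t)b,\qquad F'(t)=p\Tr\big[(\rho-Z\rho Z)\,\omega_t^{p-1}\big]=p(a-b).
\]
Also $t\omega_{1-t}-(1-t)\omega_t=(2t-1)Z\rho Z\ge0$. Operator monotonicity with $\alpha=p-1$ therefore gives $(1-t)^{p-1}a\le t^{p-1}b$. Substituting $f_p'(t)=p\big(t^{p-1}-(1-t)^{p-1}\big)$ and collecting the terms in $a$ and $b$,
\[
F'(t)f_p(t)-F(t)f_p'(t)=p\big[(1-t)^{p-1}a-t^{p-1}b\big]\le0 .\qedhere
\]
\end{proof}

\subsection{Product Encoding and Decoding}
\label{sec:product}

\subsubsection{Encoder knows waiting times}

The strategy is that of~\cite{SCJMT21}, up to the labels of the outcomes. For each $w$, fix any $\rho_w\in\RC_{\Phi_w}$ and any state $\tau_w$ with $\Tr\tau_w\Phi_w(\rho_w)=M_w$, both measurable in $w$.

Here is an explicit choice of pure states. Let $L_w$ be the Bloch matrix of $\Phi_w$, and let $v_w$ be the first nonzero column, normalized, of the projector onto the top eigenspace of $L_w^\tp L_w$. Give $\rho_w$ the Bloch vector $v_w$. Give $\tau_w$ the Bloch vector $L_wv_w/\|L_w\|$, or $v_w$ if $L_w=0$. With this choice the measurement below is projective.

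\noindent{\bf Encoding:} A classical code assigns a word $x\in\{0,1\}^n$ to each message. Qubit $i$ is prepared in $\rho_{W_i}$ if $x_i=0$, and in $I-\rho_{W_i}$ if $x_i=1$.

\noindent{\bf Decoding:} Qubit $i$ is measured with $\{\tau_{W_i},I-\tau_{W_i}\}$, and the outcomes are recorded as $y_i=0$ and $y_i=1$ respectively. A classical decoder estimates the message from $y$ and $W^n$.

\begin{theorem}[cf.\ {\cite[Theorem~3]{SCJMT21}}]
\label{thm:known}
This strategy induces a binary symmetric queue-channel with flip probabilities $1-M_{W_i}$, whose capacity is $C$. Hence, if the encoder knows the waiting times, the unital qubit queue-channel has capacity $C$, and the strategy achieves it with any capacity-achieving code for the induced channel.
\end{theorem}

\begin{proof}
By unitality, $\Tr\tau_w\Phi_w(I-\rho_w)=1-M_w$. Thus $y=x\oplus e$, where, given $W^n$ and $x$, the bits $e_i$ are independent and equal $1$ with probability $1-M_{W_i}$. By Theorem~\ref{thm:upper}, it remains to achieve every rate $0\le R<C$ on this classical channel.

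Put $\bar h=\EX_\pi h(M_W)$, and choose $\epsilon>0$ with $R/\lambda<1-\bar h-\epsilon$. Let $Q$ be the law of $e$ given $W^n$, and let
\[
\mathcal D=\{z\in\{0,1\}^n:Q(z)\ge2^{-n(\bar h+\epsilon)}\},
\qquad\text{so that}\quad|\mathcal D|\le2^{n(\bar h+\epsilon)}.
\]
Given $W^n$, the variable $-\log Q(e)$ is a sum of independent terms with means $h(M_{W_i})$. Their variances are uniformly bounded, because $t\log^2t$ is bounded on $(0,1]$. Chebyshev's inequality and~\eqref{eq:erg} give $\Pr(e\notin\mathcal D)\to0$.

Take $T_n=(n-1)/\lambda+\EX W_n=n/\lambda+o(n)$. Draw $N=\lceil2^{RT_n}\rceil$ uniform codewords, independently of each other and of $W^n$. The decoder returns the message whose codeword lies in $y\oplus\mathcal D$, if exactly one does. Given $y$ and $W^n$, the codeword of each wrong message lies there with probability $2^{-n}|\mathcal D|$. The mean error probability is therefore at most
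\[
\Pr(e\notin\mathcal D)+2^{RT_n}\,2^{-n(1-\bar h-\epsilon)}\longrightarrow0 .
\]
For each $n$, some fixed codebook does at least as well as the mean.
\end{proof}

\subsubsection{Encoder does not know waiting times}

The codebook just constructed does not depend on $W^n$. The encoder uses the waiting times only to select $\rho_{W_i}$.

\begin{definition}[\cite{SCJMT21}]
A state $\bar\rho$ is a \emph{waiting-invariant norm maximizer} if $\bar\rho\in\RC_{\Phi_w}$ for every $w\ge0$.
\end{definition}

\begin{theorem}[cf.\ {\cite[Theorem~7]{SCJMT21}}]
\label{thm:unknown}
If a unital qubit queue-channel has a waiting-invariant norm maximizer $\bar\rho$, its capacity is $C$ even when the encoder does not know the waiting times. The product strategy with $\rho_w=\bar\rho$ achieves it.
\end{theorem}

\begin{proof}
With this choice, the encoder in Theorem~\ref{thm:known} does not use $W^n$. Theorem~\ref{thm:upper} gives the converse.
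\end{proof}

The special cases in~\cite[Theorems~1, 5 and~8]{SCJMT21} follow. A \emph{Pauli channel} is a mixture of conjugations by $I,\sigma_1,\sigma_2,\sigma_3$. Preparing and measuring the states $(I\pm\sigma_j)/2$ turns any unital $\Phi_w$ into a binary symmetric channel. The family $\{\Phi_w\}$ is \emph{Pauli-ordered} if the order of the capacities of these three channels does not depend on $w$.

\begin{corollary}
\label{cor:cases}
Product encoding and product projective measurements achieve the capacity in each of the following cases, with no knowledge of waiting times at the encoder.
\begin{enumerate}
\item An i.i.d.\ unital qubit channel $\Phi$. The capacity is $\chi(\Phi)=1-h(M_\Phi)$ bits per use.
\item A Pauli-ordered family of Pauli channels. The capacity is $C$, and one fixed Pauli basis serves for both encoding and measurement.
\item A symmetric generalized amplitude damping queue-channel with damping parameter $\eta(w)$. The capacity is $\lambda\EX_\pi\big[1-h\big((1-\sqrt{1-\eta(W)})/2\big)\big]$.
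\end{enumerate}
\end{corollary}

\begin{proof}
For 1), apply Theorem~\ref{thm:unknown} to the constant family $\Phi_w=\Phi$ and a deterministic queue with $\lambda=1$.

For 2), the Bloch matrix has the form $\diag(l_1(w),l_2(w),l_3(w))$, and the $j$th induced capacity is $1-h\big((1+|l_j(w)|)/2\big)$. So one index $j$ maximizes $|l_j(w)|$ for all $w$. By~\eqref{eq:M}, Theorem~\ref{thm:unknown} applies with $\bar\rho=(I+\sigma_j)/2$ and $\tau_w=(I\pm\sigma_j)/2$, according to the sign of $l_j(w)$.

In 3), the Bloch matrix is $\diag(\sqrt{1-\eta},\sqrt{1-\eta},1-\eta)$, so the same choice works with $j=1$.
\end{proof}

\begin{remark}
In case 2), all $\Phi_w$ are Pauli channels in the same basis. This assumption is used in the proof of~\cite[Lemma~4]{SCJMT21}, although it is not written in the statement, and it cannot simply be dropped. The constant family with Bloch matrix $uu^\tp$, $u=(1,1,1)^\tp/\sqrt3$, is Pauli-ordered and has $C=\lambda$, yet each Pauli basis gives flip probability $1/3$. Theorems~\ref{thm:upper}, \ref{thm:known} and~\ref{thm:unknown} need no such assumption.
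\end{remark}

\section{Conclusion and Outlook}
\label{sec:conclusion}

The bound on entangled codewords comes down to two observations. By~\eqref{eq:key}, on any given linear test, a unital qubit channel does no better than a rotated phase-damping channel whose axis may be chosen freely in a plane. That freedom is enough to make the two outcomes along the axis equally likely. The inequality $(1-t)\omega_t\le t\omega_{1-t}$ then controls the passage from phase-damping to a measurement, which removes one qubit from the problem.

Like~\cite{SCJMT21}, we leave aside the case in which the encoder does not know the waiting times and no waiting-invariant norm maximizer exists. Theorem~\ref{thm:upper} still applies there, but we do not determine the capacity. It would also be interesting to know whether linearizing the output norm can replace explicit channel decompositions in higher dimensions.

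\end{document}
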